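\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Pairs}{\mathcal P}
\newcommand{\Ht}{\mathcal H_t}
\newcommand{\Fr}{\mathcal T_n}
\newcommand{\one}{\mathbf 1}
\newcommand{\Locc}{\Lambda_{\rm occ}}
\newcommand{\Lsfm}{\Lambda_{\rm sfm}}

\begin{document}

\title{A Short Proof of the Conditional Capacity Theorem for Agentic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a stateful foundation-model service network, serving a request creates
memory that changes how later requests are served. For finite memory and
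control sets and bounded second moments, Zhang, Tang, and Lan showed that an
occupation-measure region contains the capacity region, and that the two
coincide under a realization assumption and a density condition. We give a
shorter proof under the same hypotheses. Necessity follows from the distance
between one polytope and the origin, which also shows that expected backlog
grows linearly outside the region. Sufficiency follows by repeating the rule
supplied by the realization assumption and expanding a square. The proof needs
no limiting occupation measure, frame oracle, or penalty estimate. The same
square gives their guarantees for frame-based Memory-Augmented Backpressure
under the realization assumption. Separately, we use the model's freedom to
hold or discard memory to remove that assumption from the capacity theorem
when memory starts empty and some arrival vector is strictly feasible.
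\end{abstract}

\section{Introduction}
\label{sec:introduction}

The capacity region of a classical constrained queueing network is described
by the convex hull of its service vectors, and backpressure stabilizes the
interior of this region~\cite{tassiulas,neelybook}. Agentic networks add a
controlled state. Prefix/KV blocks and verified tool outputs are produced by
service, and they affect both later work and the creation of downstream jobs.

Zhang, Tang, and Lan~\cite{ztl} model this coupling as a \emph{stateful
foundation-model service network} (SFMSN). Their main result
\cite[Theorem~1]{ztl} bounds the capacity region by a region defined through
stationary occupation measures, with equality under realization and density
hypotheses. For necessity, they form empirical occupation measures, extract two
nested subsequences, and take separate limits of the memory and queue balances.
For sufficiency, they invoke their throughput theorem for Memory-Augmented
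Backpressure (MABP). That route passes through an exact frame oracle, a
drift-plus-penalty comparison, and a frame Lyapunov criterion. We know of no
other proof of the theorem.

Two observations shorten it. First, append the indicator vector of the memory
state to the queue vector. Memory balance and queue balance then become the
single statement that a polytope of mean increments contains the origin. The
average increment of any policy lies in this polytope at every finite time, so
no limit has to be extracted. Second, the realization assumption already
provides a rule with negative drift. Running that rule proves sufficiency, and
the capacity theorem becomes independent of MABP.

The underlying tools are classical. Our necessity argument adapts the
convex-hull converse for networks without memory~\cite{tassiulas,waltonxu} to
the enlarged state. The telescoping of state indicators behind it also appears
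in~\cite{ztl} and is standard for state--action frequencies; see~\cite{mannor}
for that theory. Our expansion of a square is the usual quadratic Lyapunov
calculation~\cite{tassiulas,neelybook}, written out in full. Frame-based
control of queues with a controlled Markov state was studied by
Neely~\cite{neelymarkov} and by \c{C}elik, Le, and Modiano~\cite{celik}.
Bhambay, Vasantam, and Walton~\cite{mdpn} characterize capacity for a related
single-hop model, and they too prove sufficiency by running a fixed policy.

The paper makes three contributions.
\begin{itemize}[leftmargin=1.2em,itemsep=0.2em]
\item \textbf{A direct capacity proof.} Theorem~\ref{thm:capacity} proves
\cite[Theorem~1]{ztl} under its original hypotheses and strengthens the outer
bound to linear backlog growth. No external result is used.
\item \textbf{MABP guarantees as a by-product.} Under the realization
assumption and for sufficiently long frames, Theorem~\ref{thm:mabp} recovers
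the throughput, cost, and approximation guarantees of~\cite{ztl} from the same
calculation.
\item \textbf{Realization from empty memory.} Because memory can be held or
discarded, the realization assumption holds automatically when memory starts
empty and all arrival rates are positive. For empty initial memory, one
strictly feasible vector therefore suffices for tightness
(Theorem~\ref{thm:empty}). This supplement is not used in the other two proofs.
\end{itemize}

\section{Model}
\label{sec:model}

This section records the properties of the SFMSN model \cite[Section~II]{ztl}
that the capacity and MABP proofs use.

\subsection{Queues and Memory}

The node--commodity queues form a finite set $\I$, and their backlog vector is
$Q(t)\in\mathbb Z_+^{\I}$. The inherited memory $Y(t)$ lies in a finite set
$\Y$ and starts at $y^0$. Memory state $y$ has a finite control set
$\Gamma(y)$. An admissible policy causally selects $\gamma(t)\in\Gamma(Y(t))$
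and never takes more jobs from a queue than it holds. Let $\Ht$ be the history
up to and including this selection.

A pair $(y,\gamma)$ determines a memory kernel $\mathsf T(\cdot\mid y,\gamma)$,
an expected net service vector $g(y,\gamma)\in\mathbb R^{\I}$, and an expected
penalty $J(y,\gamma)\ge J_{\min}$. Write $g_t$ and $J_t$ for the values at
$(Y(t),\gamma(t))$. With arrival rates $\lambda\in\mathbb R_+^{\I}$, there is a
finite $\sigma$ such that every admissible policy satisfies
\begin{align}
\Pr\{Y(t+1)=y'\mid\Ht\}&=\mathsf T(y'\mid Y(t),\gamma(t)),\label{eq:kernel}\\
\EE[Q(t+1)-Q(t)\mid\Ht]&=\lambda-g_t,\label{eq:mean}\\
\EE\bigl[\|Q(t+1)-Q(t)\|_1^2\mid\Ht\bigr]&\le\sigma^2.\label{eq:moment}
\end{align}
The realized penalty $h(t)$ is bounded, and $\EE[h(t)\mid\Ht]=J_t$.

\subsection{Stability and Frames}

The average backlog and average penalty of a policy are
\begin{align*}
\bar Q&=\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE\|Q(t)\|_1,\\
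\bar h&=\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE[h(t)].
\end{align*}
A vector $\lambda$ is \emph{strongly stabilizable} if some admissible policy
has $\bar Q<\infty$ from $y^0$ and every finite $Q(0)$. The capacity region
$\Lsfm=\Lsfm(y^0)$ is the closure of the set of such vectors.

For a frame length $H\ge1$, put
\begin{gather*}
\Fr=\{nH,\ldots,nH+H-1\},\\
Q_n=Q(nH),\qquad Z_n=Q_{n+1}-Q_n.
\end{gather*}
A \emph{frame rule} is an admissible policy for $H$ slots. We follow
\cite[Section~V]{ztl} in evaluating a rule, in whichever frame it is run, by
$\EE_n[\cdot]=\EE[\cdot\mid Q_n,Y(nH)]$. The proofs are unchanged if $\EE_n$
conditions on the entire past, as is natural for history-dependent arrivals.

\section{Stateful Capacity}
\label{sec:capacity}

This section restates the region and the hypothesis of~\cite{ztl}, and then
proves the capacity theorem.

Let $\Pairs$ be the finite set of pairs $(y,\gamma)$ with $y$ reachable from
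$y^0$ and $\gamma\in\Gamma(y)$. Let $e_y\in\mathbb R^{\Y}$ be the indicator
vector of $y$. An \emph{occupation measure} is a probability vector $x$ on
$\Pairs$ that obeys the memory balance
\begin{equation}
\sum_{(y,\gamma)\in\Pairs}x(y,\gamma)
\bigl(\mathsf T(\cdot\mid y,\gamma)-e_y\bigr)=0.
\label{eq:balance}
\end{equation}
Write $\bar g(x)$ and $\bar J(x)$ for the $x$-averages of $g$ and $J$. The
measure \emph{supports $\lambda$ with slack $\delta\ge0$} if
$\bar g(x)\ge\lambda+\delta\one$ componentwise.

\begin{definition}[Occupation region]
The region $\Locc=\Locc(y^0)$ is the closure of the set of
$\lambda\in\mathbb R_+^{\I}$ supported by an occupation measure. A vector
supported with positive slack is \emph{strictly feasible}.
\end{definition}

\begin{assumption}[Realization of $x$ at rates $\lambda$]
\label{ass:realization}
There are $H_x,L_x\ge0$ with the following property. For each $H\ge H_x$, there
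are a frame rule $\pi_x$ and finite constants $C=C_{H,x}\ge0$ and
$D=D_{H,x}\ge0$ such that a frame run by $\pi_x$, from any queue vector and any
reachable memory state, satisfies
\begin{align}
\EE_n\sum_{t\in\Fr}Q_n\cdot g_t
&\ge H\,Q_n\cdot\bar g(x)-L_x\|Q_n\|_1-C,\label{eq:real}\\
\EE_n\sum_{t\in\Fr}J_t&\le H\bar J(x)+D.\label{eq:realpen}
\end{align}
\end{assumption}

\begin{theorem}[Outer bound and conditional tightness]
\label{thm:capacity}
The model of Section~\ref{sec:model} has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item If $\lambda\notin\Locc$, there is $\rho>0$ such that every admissible
policy satisfies, for all $T\ge1$,
\[
\EE\|Q(T)\|_1\ge\rho T-\|Q(0)\|_1-2.
\]
\item If $\lambda$ is supported with slack $\delta>0$ by an occupation measure
$x$ satisfying Assumption~\ref{ass:realization}, then $\lambda$ is strongly
stabilizable.
\end{enumerate}
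Hence $\Lsfm\subseteq\Locc$. Equality holds if the strictly feasible vectors
are dense in $\Locc$ and each has a measure as in~(b).
\end{theorem}

\begin{proof}
(a) By \eqref{eq:kernel} and \eqref{eq:mean}, the mean increment of
$X(t)=(Q(t),e_{Y(t)})$ at the pair $(y,\gamma)$ is
\[
d(y,\gamma)=\bigl(\lambda-g(y,\gamma),\ \mathsf T(\cdot\mid y,\gamma)-e_y\bigr).
\]
Let $K$ be the convex hull of the finite set $d(\Pairs)$. If a convex
combination $\sum x(y,\gamma)d(y,\gamma)$ were zero, then $x$ would be an
occupation measure with $\bar g(x)=\lambda$, contrary to $\lambda\notin\Locc$.
So the polytope $K$ has $\ell_1$-distance $\rho>0$ from the origin. The vector
$\EE[X(T)-X(0)]/T$ is an average of values of $d$ and thus lies in $K$.
Therefore
\[
\rho T\le\|\EE[X(T)-X(0)]\|_1\le\EE\|Q(T)\|_1+\|Q(0)\|_1+2.
\]

(b) Choose $H\ge H_x$ with $\varepsilon=H\delta-L_x>0$, and run $\pi_x$ in
every frame. By \eqref{eq:mean}, \eqref{eq:real}, and $Q_n\ge0$,
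\begin{equation}
\EE_n[Q_n\cdot Z_n]\le C-\varepsilon\|Q_n\|_1.
\label{eq:inward}
\end{equation}
Let $B_H$ be a uniform bound on $\frac12\EE_n\|Z_n\|_2^2$; by
\eqref{eq:moment}, one may take $B_H=H^2\sigma^2/2$. Sum the identity
\begin{equation}
\tfrac12\|Q_{n+1}\|_2^2-\tfrac12\|Q_n\|_2^2
=Q_n\cdot Z_n+\tfrac12\|Z_n\|_2^2
\label{eq:square}
\end{equation}
over $n<N$ and take expectations to obtain
\begin{equation}
0\le\tfrac12\|Q_0\|_2^2+NB_H+\sum_{n<N}\EE[Q_n\cdot Z_n].
\label{eq:sum}
\end{equation}
With \eqref{eq:inward}, this gives
$\varepsilon\sum_{n<N}\EE\|Q_n\|_1\le\frac12\|Q_0\|_2^2+N(B_H+C)$.
For $t\in\Fr$, \eqref{eq:moment} gives
$\EE\|Q(t)\|_1\le\EE\|Q_n\|_1+H\sigma$. Thus
\begin{equation}
\bar Q\le(B_H+C)/\varepsilon+H\sigma<\infty.
\label{eq:backlog}
\end{equation}

Both regions are closed, so (a) gives the inclusion, and (b) with density gives
equality.
\end{proof}

\begin{remark}[What the proof uses]
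\label{rem:uses}
Part (b) needs \eqref{eq:real} at only one frame length and does not
need~\eqref{eq:realpen}. Inequality~\eqref{eq:sum} holds for every admissible
policy, and \eqref{eq:backlog} holds for every admissible policy that
satisfies~\eqref{eq:inward}.
\end{remark}

\section{Stability and Cost Guarantees}
\label{sec:analysis}

This section derives the MABP guarantees from the inequalities above. The one
extra step is the standard max-weight comparison, which is also the step used
in~\cite{ztl}.

For $\nu\ge0$, the score of a frame rule $\pi$ is
\[
\Phi_H(\pi)=\EE_n^{\pi}\sum_{t\in\Fr}\bigl(Q_n\cdot g_t-\nu J_t\bigr).
\]
\emph{Frame-MABP with loss $\alpha\ge0$} runs, in each frame, a rule whose
score is within $\alpha$ of the supremum. Exact frame-MABP is the case
$\alpha=0$.

\begin{theorem}[Throughput and cost of frame-MABP]
\label{thm:mabp}
Let $x$ support $\lambda$ with slack $\delta>0$ and satisfy
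Assumption~\ref{ass:realization}. Let $H\ge H_x$ and
$\varepsilon=H\delta-L_x>0$, and put $C'=C+\alpha+\nu(H\bar J(x)+D)$. Then
frame-MABP with loss $\alpha$ satisfies
\begin{multline}
\EE_n\Bigl[\tfrac12\|Q_{n+1}\|_2^2-\tfrac12\|Q_n\|_2^2
+\nu\sum_{t\in\Fr}h(t)\Bigr]\\
\le B_H+C'-\varepsilon\|Q_n\|_1,
\label{eq:dpp}
\end{multline}
and
\begin{align}
\bar Q&\le\frac{B_H+C'-\nu HJ_{\min}}{\varepsilon}+H\sigma,
\label{eq:mabpQ}\\
\bar h&\le\bar J(x)+\frac DH+\frac{B_H+C+\alpha}{\nu H}
\quad\text{if }\nu>0.
\label{eq:mabph}
\end{align}
\end{theorem}

\begin{proof}
The selected rule $\pi$ has $\Phi_H(\pi)\ge\Phi_H(\pi_x)-\alpha$. By
\eqref{eq:mean}, \eqref{eq:real}, and \eqref{eq:realpen},
\begin{align}
\EE_n\Bigl[Q_n\cdot Z_n+\nu\sum_{t\in\Fr}h(t)\Bigr]
&=H\,Q_n\cdot\lambda-\Phi_H(\pi)\notag\\
&\le C'-\varepsilon\|Q_n\|_1.
\label{eq:compare}
\end{align}
Together with \eqref{eq:square}, this proves \eqref{eq:dpp}. Since
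$J_t\ge J_{\min}$, it also gives \eqref{eq:inward} with $C'-\nu HJ_{\min}$ in
place of $C$, so \eqref{eq:backlog} becomes \eqref{eq:mabpQ}. Finally,
substituting \eqref{eq:compare} into \eqref{eq:sum} yields
\[
\nu\sum_{t<NH}\EE[h(t)]\le\tfrac12\|Q_0\|_2^2+N(B_H+C').
\]
Divide by $\nu NH$. An incomplete last frame is negligible because $h$ is
bounded, and \eqref{eq:mabph} follows.
\end{proof}

The case $\alpha=0$ contains \cite[Theorem~3]{ztl}. Choosing for $x$ a
penalty-minimizing realizable measure of slack $\delta$, whose existence is a
hypothesis there, gives \cite[Theorem~4]{ztl}; the right side of
\eqref{eq:mabpQ} is $O(\nu)+O(1)$. General $\alpha$ gives
\cite[Corollary~2]{ztl}.

\section{Realization from Empty Memory}
\label{sec:empty}

The proofs above are complete. This section addresses the separate question of
when Assumption~\ref{ass:realization} can be dropped. The idea is to treat
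regeneration of memory as a reconfiguration delay and to amortize it over a
long frame. Finite reconfiguration delays are known to leave the capacity
region of a cloud network unchanged~\cite{wang}, and long frames play a similar
role in~\cite{celik}.

We now need the structure of a control in~\cite{ztl}. A transfer first turns
the inherited memory into a resident state $R\in\Y$. The controller then picks
an active subset of $R$ and integer routing and service amounts. Last, it
retains a selection of the resident and newly generated objects. The vector $g$
depends only on the active set and the amounts. For $q\ge0$, the value
$q\cdot g$ is a sum over the routed and served jobs, in which a job taken from
queue $k$ contributes at most $q_k$. With zero amounts, the queues change only
by their nonnegative integer arrivals. We use three feasibility properties.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.6em]
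\item A control may retain exactly $R$, or retain nothing.
\item An active set and amounts that are feasible after a transfer to $R$ are
feasible at state $R$ with no transfer.
\item A control that retains $R$ stays feasible when its amounts are lowered.
\end{enumerate}
These hold in the model of~\cite{ztl} because retention may be any selection
that lies in $\Y$, the feasible active sets are determined by the resident set,
and the bandwidth and compute constraints are upper bounds (Sections II-C,
II-D, and IV-A there).

Call $(y,\gamma)\in\Pairs$ \emph{static} if $\gamma$ makes no transfer and
retains exactly $y$.

\begin{proposition}[Static placements suffice]
\label{prop:static}
Under (F1) and (F2), every pair in $\Pairs$ has the same $g$ as some static
pair. Moreover,
\[
\Locc=\{\lambda\in\mathbb R_+^{\I}:\lambda\le v
\text{ for some }v\in\operatorname{conv}g(\Pairs)\},
\]
and every point of this set is supported by an occupation measure.
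\end{proposition}

\begin{proof}
Let $R$ be the resident state of the given pair. It is reachable by (F1). At
$R$, make no transfer, use the same active set and amounts, and retain $R$. By
(F1) and (F2), this is a static pair with the same $g$. Static pairs have
$\mathsf T(\cdot\mid y,\gamma)=e_y$, so every mixture of them
obeys~\eqref{eq:balance}. The vectors $\bar g(x)$ therefore fill
$\operatorname{conv}g(\Pairs)$. The displayed set is closed, so taking the
closure adds nothing.
\end{proof}

\begin{theorem}[Tightness from empty memory]
\label{thm:empty}
Assume (F1)--(F3) and let $y^0$ be empty. If $\lambda_k>0$ for all $k\in\I$,
then every occupation measure satisfies Assumption~\ref{ass:realization} at
rates $\lambda$. Consequently, $\Lsfm=\Locc$ whenever at least one vector is
strictly feasible.
\end{theorem}

\begin{proof}
Let $M\ge1$ be an integer bound on the number of jobs that a control takes from
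one queue. Let $G=\max_{\Pairs}\|g\|_\infty$ and $m=|\Y|$, and let $p$ be the
smallest positive value of $\mathsf T$. Given $Q_n=q$, use
Proposition~\ref{prop:static} to choose a static pair $(y^*,\gamma^*)$ that
maximizes $q\cdot g$ over $\Pairs$. The rule has two phases and stops when the
frame ends.

\emph{Steering.} Any state can be emptied, so from any state there is a path to
$y^*$ of at most $m$ positive-probability transitions. Attempt to follow such a
path. Before each transition, idle and hold memory until every queue has at
least $M$ jobs, which makes the required control available. If a transition
leaves the path, begin a new attempt.

In an idle slot, \eqref{eq:mean}, \eqref{eq:moment}, and the Cauchy--Schwarz
inequality show that queue $k$ receives a job with conditional probability at
least $\lambda_k^2/\sigma^2$. Each wait thus has conditional mean at most
$W=M\sigma^2\sum_k\lambda_k^{-2}$. Given the past, an attempt has mean length at
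most $m(W+1)$ and succeeds with probability at least $p^m$. The mean number of
steering slots is therefore at most $\Theta=m(W+1)p^{-m}$. In each of them,
$q\cdot g_t$ falls short of $q\cdot g(y^*,\gamma^*)$ by at most $2G\|q\|_1$.

\emph{Holding.} After reaching $y^*$, repeat $\gamma^*$, but take no jobs from
queues with $q_k<HM$. This is allowed by (F3) and keeps the memory at $y^*$.
Every other queue has at least $M$ jobs at the start of each slot of the frame,
so the control is admissible. The omitted jobs lower $q\cdot g$ by at most
$|\I|HM^2$ per slot.

Every occupation measure $x$ has $q\cdot\bar g(x)\le q\cdot g(y^*,\gamma^*)$.
Hence \eqref{eq:real} holds for all $H\ge1$ with $L_x=2G\Theta$ and
$C=|\I|H^2M^2$. Inequality \eqref{eq:realpen} holds with
$D=H(\max_{\Pairs}J-J_{\min})$.

If some vector is strictly feasible, then $2\eta\one\in\Locc$ for some
$\eta>0$. For $\mu\in\Locc$ and $0<s<1$, put $\lambda=(1-s)\mu+s\eta\one$. This
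vector is positive. By Proposition~\ref{prop:static}, $\Locc$ is convex and its
point $\lambda+s\eta\one$ is supported, so $\lambda$ is strictly feasible.
Theorem~\ref{thm:capacity}(b) stabilizes $\lambda$, and letting $s\to0$ gives
$\mu\in\Lsfm$. The reverse inclusion is part of Theorem~\ref{thm:capacity}.
\end{proof}

\begin{remark}[Scope]
Theorem~\ref{thm:empty} covers arrival vectors with a zero coordinate only
through the closure in the definition of $\Lsfm$. It makes no claim about
nonempty initial memory, or about model variants in which objects expire and
(F1) fails. Theorems~\ref{thm:capacity} and~\ref{thm:mabp} have none of these
restrictions.
\end{remark}

\section{Conclusion}

The conditional capacity theorem for SFMSNs follows from the distance of a
polytope to the origin and the expansion of a square. The first gives linear
backlog growth outside the occupation region. Under the realization assumption,
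the second gives stability for strictly feasible arrivals, as well as the
frame-MABP guarantees. When memory starts empty and can be held or discarded,
one strictly feasible vector is enough for tightness, and static placements
describe the whole region.

\end{document}
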